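# Long-time lower bounds for tamed Euler and randomized Euler schemes, with the optimal dimension exponent for slowly mixing targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the estimates of Lytras and Ntousis for the tamed Langevin schemes kTULA and tRLMC can be improved. Let $\lambda$ be the step size, $T$ the time horizon and $\ell$ the taming exponent. In each large dimension $d$ we construct a dissipative potential with bounded second and third derivatives on which both schemes have KL error at least $c\min\{1,\lambda^2d^{2\ell+3}T\}$. This holds for $\lambda\le cd^{-\ell-2}$, $T\ge d^2$ and $T,\lambda^{-1}\le\exp(d^{1/5})$. Thus linear growth in time cannot be removed from a bound that is polynomial in $d$, even for gradient drifts. Conversely, for semiconvex dissipative potentials whose second and third derivatives grow at most like $|x|^\ell$, we prove a total variation bound with leading term $\lambda d^{\ell+3/2}\sqrt T$, up to logarithms. On this class, under a logarithmic Sobolev inequality with constant $\kappa$, the worst-case iteration complexity of both schemes in total variation is $\widetilde\Theta(\kappa^{3/2}d^{\ell+3/2}\varepsilon^{-1})$, provided $\kappa$ and $1/\varepsilon$ lie between a fixed power of $d$ and $\exp(d^{1/5})$. In this regime the known exponents of $\kappa$ and $\varepsilon$ are optimal, while the known dimension exponent $3(\ell+1)/2$ can be lowered to $\ell+3/2$ and no further.

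## 1. Introduction

A standard way to sample from $\pi\propto e^{-u}$ on $\mathbb R^d$ is to discretize
$$dX_t=-h(X_t)\,dt+\sqrt2\,dB_t,\qquad h=\nabla u. \tag{LSDE}$$
If $h$ grows super-linearly, explicit schemes are unstable. Taming restores stability by shrinking the drift far from the origin [HJK, BDMS].

**Tamed Euler and randomized Euler algorithms.** Lytras and Ntousis [LN] analyze the tamed Euler scheme kTULA of [LSZ], together with a tamed version, tRLMC, of the randomized midpoint method [SL]. After $N$ steps, with $T=N\lambda$, they bound the KL error of the first and the squared total variation error of the second by a multiple of
$$\lambda^2\,(T\vee\log N).$$
For kTULA, their dimension count and mixing argument give total variation accuracy $\varepsilon$ after
$$\widetilde O\big(\kappa^{3/2}d^{3(\ell+1)/2}\varepsilon^{-1}\big) \tag{1}$$
steps, where $\kappa=1/C_{\rm LSI}$ in their notation.

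Such estimates allow the taming error to accumulate throughout the run. For a reversible diffusion this may seem wasteful, since the drift averages to zero in equilibrium. We therefore ask:

> *How much of the taming error survives in the law of the last iterate when the drift is a gradient?*

**Our contributions.**

1. **Finite-time lower bounds.** On an explicit potential, taming creates a persistent force of order $\lambda d^{\ell+3/2}$. It moves both schemes away from the diffusion for a stretched-exponentially long time (Theorem 1).
2. **A matching upper bound.** For the gradient drifts of Section 2, this is the worst possible long-time effect in total variation, although the pointwise taming error can be as large as $\lambda d^{3(\ell+1)/2}$ (Theorem 2).
3. **Sampling complexity.** For slowly mixing targets and small $\varepsilon$, we determine all three optimal exponents in (1) (Theorem 3 and Corollary 4).

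**Organization of the paper.** Section 2 gives the assumptions and the standard tools. Section 3 states the results and compares them with earlier work. Section 4 explains the mechanism. Appendix A constructs the potential, Appendix B develops the local estimates, and Appendix C proves the main results.

## 2. Preliminaries and blanket assumptions

### 2.1. Notation

Tensor norms are operator norms. We write $P_t$ for the semigroup of (LSDE) and $\mathcal L=\Delta-h\cdot\nabla$ for its generator. The inverse temperature is $1$. We set
$$K_d=\exp(d^{1/5}).$$
Constants $c,C>0$ may change from line to line. They depend only on $\ell$ in the lower bounds, and only on $\ell,a,L$ in the upper bounds. Tildes hide powers of $\log(d\kappa/\varepsilon)$.

### 2.2. Assumptions on the drift

Fix $\ell\ge0$, $a>0$ and $L\ge1$. Let $\mathcal U_d(\ell,a,L)$ consist of the potentials $u\in C^3(\mathbb R^d)$ satisfying the following conditions.

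- **(B1) Polynomial growth.** $|\nabla u(0)|\le L$ and $\|\nabla^2u(x)\|+\|\nabla^3u(x)\|\le L(1+|x|^\ell)$.
- **(B2) One-sided Lipschitz continuity.** $\nabla^2u\succeq-LI$.
- **(B3) Dissipativity.** $\langle\nabla u(x),x\rangle\ge a|x|^2-Ld$.

For $\ell\ge1$ these imply assumptions (A1)–(A5) of [LN]. Condition (B1) gives $|h(x)|\le C(1+|x|^{\ell+1})$, which is the growth behind the taming estimate used for (1). The offset in (B3) is proportional to $d$, as in [WY] and in the double-well example of [LN].

### 2.3. Sampling and functional inequalities

We say that $\pi$ satisfies $\mathrm{LSI}(\kappa)$ if $\mathrm{Ent}_\pi(f^2)\le2\kappa\,\pi(|\nabla f|^2)$ for all smooth $f$. Equivalently, $\mathrm{KL}(\cdot\|\pi)\le\frac\kappa2I(\cdot\|\pi)$, where $I$ is the relative Fisher information. We use the following known facts.

**(F1)** [BGL] The bound $\nabla^2u\succeq\kappa^{-1}I$ on a convex domain implies $\mathrm{LSI}(\kappa)$. In turn, $\mathrm{LSI}(\kappa)$ implies $W_2(\cdot,\pi)\le\kappa\sqrt I$ and decay of KL along $P_t$ at rate $e^{-2t/\kappa}$. Perturbing $u$ by $O(1)$ changes $\kappa$ by a bounded factor. The uniform law on a circle of length $2\pi S$ satisfies $\mathrm{LSI}(S^2)$.

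**(F2)** [BGL] Under (B2), the HWI inequality $\mathrm{KL}\le W_2\sqrt I+\frac L2W_2^2$ holds. An inequality $\mathrm{KL}\le AI+B$, together with a Poincaré inequality with constant $C_P$, implies $\mathrm{LSI}(C(A+(1+B)C_P))$.

**(F3)** [BGL] If $\xi$ is standard Gaussian and $g$ is $A$-Lipschitz, then $\mathbb Ee^{t(g(\xi)-\mathbb Eg(\xi))}\le e^{t^2A^2/2}$.

**(F4)** [W] Let $b$ be locally Lipschitz, with $\langle b(x)-b(y),x-y\rangle\ge-K|x-y|^2$. The semigroup $Q_t$ of $dY=-b(Y)dt+\sqrt2\,dB$ satisfies, for $0<t\le1$,
$$\mathrm{KL}(\delta_xQ_t\|\delta_yQ_t)\le \mathsf R_2(\delta_xQ_t\|\delta_yQ_t)\le C_K|x-y|^2/t.$$
Here $\mathsf R_2$ is the Rényi divergence of order two.

**(F5)** [St, Chapter III] For $1<p\le2$, a symmetric Markov semigroup extends to an analytic family of $L^p$ contractions on the sector $|\arg z|<\pi(p-1)/p$. By Cauchy's formula,
$$\|\partial_tP_tf\|_p\le \frac{C}{(p-1)t}\|f\|_p.$$

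**(F6)** The shifted chain rule [AC] states that, for jointly defined $Y,\widetilde Y$, a kernel $Q$ and a law $\mu$,
$$\mathrm{KL}(\mathrm{Law}(\widetilde Y)Q\|\mu Q)\le\mathrm{KL}(\mathrm{Law}(Y)\|\mu)+\mathbb E\,\mathrm{KL}(\delta_{\widetilde Y}Q\|\delta_YQ).$$

## 3. Tamed schemes and main results

### 3.1. Tamed discretizations

The tamed drift of [LN] can be written as
$$h_\lambda(x)=h(x)-\omega(x)\big(h(x)-ax\big),\qquad \omega(x)=1-\big(1+\lambda|x|^{2\ell+2}\big)^{-1/2}.$$
Starting from $\widehat X_0=x_0$, consider
$$\begin{aligned}
\widehat X_n^{\,\tau}&=\widehat X_n-\tau_n\lambda h_\lambda(\widehat X_n)+\sqrt2\,(B_{(n+\tau_n)\lambda}-B_{n\lambda}),\\
\widehat X_{n+1}&=\widehat X_n-\lambda h_\lambda(\widehat X_n^{\,\tau})+\sqrt2\,(B_{(n+1)\lambda}-B_{n\lambda}).
\end{aligned} \tag{2}$$
The choice $\tau_n=0$ is **kTULA**. Independent uniform $\tau_n\in[0,1]$, independent of $B$, give **tRLMC**. Every result below holds for both schemes. We write $\widehat P$ for the transition kernel, $\mu_n=\mathrm{Law}(\widehat X_n)$ and $T=N\lambda$.

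### 3.2. Finite-time error estimates against the underlying SDE

**Theorem 1 (Lower bound).** *There is an absolute constant $L_0$ with the following property. Let $\ell\ge0$, $0<a\le1/100$ and $d\ge d_0(\ell)$. There exist $u\in\mathcal U_d(\ell,a,L_0)$, with second and third derivatives bounded by $L_0$, and a point $|x_0|\le L_0\sqrt d$, such that whenever*
$$K_d^{-1}\le\lambda\le cd^{-\ell-2},\qquad d^2\le T\le K_d,$$
*one has*
$$\mathrm{KL}(\mu_N\|\delta_{x_0}P_T)\ge c\min\{1,\lambda^2d^{2\ell+3}T\}$$
*and*
$$\mathrm{TV}(\mu_N,\delta_{x_0}P_T)\ge c\min\Big\{1,\lambda d^{\ell+3/2}\sqrt{T/\log(1/\lambda)}\Big\}.$$

The potential does not depend on $\lambda$ or $T$. Taking $T=\lambda^{-2}\asymp K_d$ rules out, for every $\delta>0$, a KL bound of the form $\mathrm{poly}(d,\log N)\,\lambda^2T^{1-\delta}$. It also rules out a time-uniform bound of the form $\mathrm{poly}(d)\,\lambda^\delta$.

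**Theorem 2 (Upper bound).** *Let $u\in\mathcal U_d(\ell,a,L)$, $|x_0|\le L\sqrt d$, $0<\lambda\le1$ and $N\ge1$. With $D=d+\log(N/\lambda)$,*
$$\mathrm{TV}(\mu_N,\delta_{x_0}P_T)\le C\lambda\big(D^{\ell+3/2}\sqrt T+D^{3\ell/2+4}\big).$$

No mixing assumption is needed. In the range of Theorem 1 we have $D\asymp d$. If also $T\ge d^{\ell+5}$, the two total variation bounds agree up to a factor of order $\sqrt{\log(1/\lambda)}$.

### 3.3. Sampling specialization

Call $(\lambda,N)$, with $N\ge1$, **$\varepsilon$-accurate** if
$$\mathrm{TV}(\mu_n,\pi)\le\varepsilon\qquad\text{for all }N\le n\le2N.$$
This is weaker than accuracy for all $n\ge N$. The estimates behind (1) provide it.

**Theorem 3 (Complexity lower bound).** *Let $\ell\ge0$, $0<a\le1/100$, $d\ge d_0(\ell)$ and $d^3\le\kappa\le K_d$. There exist $u\in\mathcal U_d(\ell,a,L_0)$ and $|x_0|\le L_0\sqrt d$ such that $\pi$ satisfies $\mathrm{LSI}(\kappa)$ and the following holds. Let $\varepsilon\ge K_d^{-1}$, and assume one of these conditions:*

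- *(a) $\lambda\le cd^{-\ell-2}$ and $\varepsilon\le c$;*
- *(b) $\lambda\le c$ and $\varepsilon\le d^{-\ell-4}$.*

*If $(\lambda,N)$ is $\varepsilon$-accurate, then*
$$\lambda\le\frac{C\varepsilon}{\sqrt\kappa\,d^{\ell+3/2}},\qquad N\ge\frac{c\,\kappa^{3/2}d^{\ell+3/2}}{\varepsilon}.$$

By Pinsker's inequality, the same conclusions hold for KL accuracy $\varepsilon^2$.

**Corollary 4 (Optimal exponents).** *Let $u\in\mathcal U_d(\ell,a,L)$, $|x_0|\le L\sqrt d$ and $\varepsilon\le1/2$, and suppose $\pi$ satisfies $\mathrm{LSI}(\kappa)$ with $\kappa\ge1$. There is an $\varepsilon$-accurate pair, depending only on $\ell,a,L,d,\kappa,\varepsilon$, with*
$$N=\widetilde O\Big(\frac{\kappa^{3/2}d^{\ell+3/2}+\kappa\,d^{3\ell/2+4}}{\varepsilon}\Big).$$
*Suppose moreover that $a\le1/100$, $L\ge L_0$, $d$ is large, and*
$$d^{\ell+5}\le\kappa\le K_d,\qquad K_d^{-1}\le\varepsilon\le d^{-\ell-4}.$$
*Then the worst-case number of steps, optimized over $\lambda\le c$, is $\widetilde\Theta(\kappa^{3/2}d^{\ell+3/2}\varepsilon^{-1})$.*

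For quartic growth, $\ell=2$, the dimension exponent in this regime is therefore $7/2$, compared with $9/2$ in (1).

### 3.4. Comparison with related literature

*Upper bounds.* Second-order KL estimates for the untamed Euler scheme with smooth Lipschitz drift appear in [MFWB, AC]. For super-linear drift, the closest results are [LSZ, LN] and the Wasserstein bounds of [WY]. Our treatment of the discretization error follows [AC, LN]. The improvement in Theorem 2 comes from a different treatment of the taming error.

*Lower bounds.* Chen, Chewi, Lu and Zhang [CCLZ] prove dimension and accuracy lower bounds for untamed midpoint methods on strongly log-concave targets. Chen, Chen, Hong and Tretyakov [CCHT] observe, for kinetic Langevin equations, that taming the force damages geometric structure and limits the attainable order in their framework. Katsoulakis, Pantazis and Rey-Bellet [KPR] measure the irreversibility of numerical schemes on path space. Path-space divergences do not bound the error of a single marginal from below. We know of no published lower bound for a tamed scheme that captures the growth in $T$ or the power $\kappa^{3/2}$.

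*Borrowed ideas.* Transport caused by a position-dependent temperature is the Büttiker–Landauer effect [Bü, La]. Our frequency-doubling curve is in the spirit of Nesterov's Chebyshev–Rosenbrock valley; see [GO]. We also use perturbed test functions [PSV] and the two-scale argument for logarithmic Sobolev inequalities [OR].

*Scope.* The lower bounds concern the schemes (2), not arbitrary samplers. The improved upper bound is in total variation and needs a gradient drift. We do not determine the optimal dimension exponent for bounded $\kappa$.

## 4. Proof outline and technical innovations

This section is informal. The proofs are in the appendices.

### 4.1. Taming drives a heat engine

Multiplying the drift by $1-\omega(x)$ while keeping the noise fixed resembles raising the temperature by $\omega(x)$.

Let $z$ be a block of $p+1\approx d$ coordinates, and put $\rho=|z|$. Brownian motion pushes $\rho$ outward with drift $p/\rho$. We cancel this push by including $p\log\rho$ in the potential. Taming spoils the cancellation and leaves a force $\omega p/\rho$.

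Around a closed loop, this force does work $p\oint\omega\,d\log\rho$. We choose a loop of length of order $\sqrt d$ on which $|x|$ and $\rho$ oscillate out of phase. The work is then of order $\lambda d^{\ell+2}$, so the mean force is of order $\lambda d^{\ell+3/2}$.

### 4.2. Recording the number of cycles

On a single loop, the accumulated displacement is soon forgotten. We attach $m$ further circles, each turning at half the speed of the previous one, so that the state records $2^m$ revolutions. The process is confined to a tube around the resulting curve.

The taming force may be far smaller than any inverse power of $d$. We therefore cancel the effect of curvature exactly, by a Jacobian term in the potential. The diffusion then has an explicit martingale coordinate of size $\sqrt T$, which the schemes shift by order $\lambda d^{\ell+3/2}T$.

### 4.3. Why a larger force cannot persist

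For the upper bound, write
$$\omega\nabla u=\nabla(\omega u)-u\nabla\omega.$$
The first term preserves reversibility, and its effect grows at most logarithmically in time. Semiconvexity gives $u-u(0)=O(d)$ at typical states, however large $\nabla u$ is there. Hence the second term has size $O(\lambda d^{\ell+3/2})$.

## Appendix A. Construction and properties of the drift

In Appendices A and B, $d$ is large and $m$ is an integer with $4^m\ge d$ and $m\le2d^{1/5}$. Put
$$R=\sqrt d,\qquad w=d^{3/8},\qquad k=2m+2,\qquad p=d-k.$$
Write $x=(z,y)\in\mathbb R^{p+1}\times\mathbb R^{k-1}$, and define the reduced variable
$$q(x)=(\rho,y)\in\mathbb R^k,\qquad\rho=|z|.$$
Fix a smooth cutoff $\theta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$.

### A.1. The curve

Identify $\mathbb R^k$ with $\mathbb C^{m+1}$, with first coordinate $\rho+iy_1$. Define
$$\gamma(s)=R\big(4-2i+e^{is/R_1},\ m^{-1/2}e^{is/(2R_1)},\dots,m^{-1/2}e^{is/(2^mR_1)}\big),$$
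where $R_1\in[R,2R]$ is chosen so that $|\gamma'|=1$. The curve is closed, with length $2\pi S$, where $S=2^mR_1\ge d$. It satisfies $|\gamma^{(j)}|\le C_jR^{1-j}$ for $j\ge0$. Its $\rho$-coordinate $\gamma_\rho$ lies in $[3R,5R]$.

Let $|s-t|\le\pi S$ denote circular distance. Then
$$|\gamma(s)-\gamma(t)|\ge\begin{cases}c|s-t|,&|s-t|\le\pi R_1,\\ R/\sqrt m,&|s-t|>\pi R_1.\end{cases} \tag{3}$$
The first case follows from the first coordinate. In the second case, use the index $j\in\{1,\dots,m\}$ for which $|s-t|/(2^jR_1)\in(\pi/2,\pi]$.

Let $\mathcal T_r$ be the open $r$-neighborhood of the curve, and take $q\in\mathcal T_{4w}$. Since $w=o(R/\sqrt m)$, (3) shows that all $t$ with $|q-\gamma(t)|<4w$ lie in one arc of length $O(w)$. On that arc, $\frac12|q-\gamma(t)|^2$ has second derivative $1+O(w/R)$. Its only critical point there is thus the unique nearest-point parameter $s=s(q)$.

Set
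$$\nu=q-\gamma(s),\qquad J=1-\langle\nu,\gamma''(s)\rangle=1+O(w/R).$$
Differentiating $\langle\nu,\gamma'(s)\rangle=0$, and then arguing by induction, gives
$$\nabla s=\frac{\gamma'(s)}J,\qquad\nabla|\nu|^2=2\nu,\qquad \|\nabla^js\|+\|\nabla^j\nu\|+R\|\nabla^jJ\|\le C_jR^{1-j}\quad(j\ge1). \tag{4}$$
In particular,
$$\nabla s\cdot\nabla|\nu|^2=0,\qquad\operatorname{div}(J\nabla s)=\gamma''\cdot\gamma'/J=0. \tag{5}$$
The volume element in the tube is $J\,ds\,d\nu$.

### A.2. The potential

With $V(s)=-\cos(s/S)$, define
$$U_0(q)=-\log\Big(R^{-1/2}\int_0^{2\pi S}e^{-|q-\gamma(t)|^2/(2R)}dt\Big),\qquad U_1(q)=\frac{|\nu|^2}{2R}+V(s)-\log J.$$
Let $U=U_0+\theta(|\nu|/w)(U_1-U_0)$ on $\mathcal T_{4w}$, and $U=U_0$ elsewhere.

Choose three fixed smooth functions:

- $A_0:(0,\infty)\to[0,\infty)$ is convex, vanishes on $[2,6]$, equals $-\log t+\mathrm{const}$ on $(0,1]$, and has $A_0''=1$ on $[7,\infty)$.
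- $W_0$ vanishes on $[0,6]$ and equals $A_0$ on $[6,\infty)$.
- $\varrho_0\ge0$ is nondecreasing, constant near $0$, and equal to the identity on $[1,\infty)$.

Put $A(\rho)=pA_0(\rho/R)$, $W(y)=dW_0(|y|/R)$ and $\varrho(\rho)=R\varrho_0(\rho/R)$. The potential is
$$\boxed{u(z,y)=U(\varrho(|z|),y)+A(|z|)+W(y)+p\log|z|.} \tag{6}$$
It is smooth, because $A(|z|)+p\log|z|$ is constant for $|z|\le R$. Choose any $x_0$ with $q(x_0)=\gamma(0)$, so that $|x_0|\le6R$. Let $\Omega=\{x:q(x)\in\mathcal T_w\}$.

**Lemma 5.** *The quantities $|\nabla u(0)|$, $\sup\|\nabla^2u\|$, $\sup\|\nabla^3u\|$ and $\sup|U-U_0|$ are bounded by an absolute constant. Moreover, $\langle\nabla u(x),x\rangle\ge|x|^2/4-Cd$.*

*Proof.* For $q\in\mathcal T_{4w}$,
$$|q-\gamma(t)|^2-|\nu|^2=|\gamma(t)-\gamma(s)|^2-2\langle\nu,\gamma(t)-\gamma(s)\rangle.$$
If $|t-s|\le\pi R_1$, the last term is $O(w|t-s|^2/R)$, so the right side is comparable to $|t-s|^2$. For other $t$, it is at least $cR^2/m$. Since $Se^{-cR/m}=o(1)$, we get $U_0=|\nu|^2/(2R)+O(1)$. Hence $U-U_0=O(1)$.

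Let $t$ have density proportional to the integrand defining $U_0$. Then
$$\nabla U_0=\frac{q-\mathbb E\gamma}{R},\qquad\nabla^2U_0=\frac IR-\frac{\mathrm{Cov}(\gamma)}{R^2},\qquad\nabla^3U_0=-\frac{\mathbb E(\gamma-\mathbb E\gamma)^{\otimes3}}{R^3}.$$
Since $|\gamma|\le6R$, the last two tensors are bounded, and the first is bounded on the tube. By (4), the first three derivatives of $U-U_0$ are bounded as well. In particular $|\partial_\rho U|\le C(1+\rho/R)$. The chain rule in (6) now gives the derivative bounds.

For dissipativity, use $tA_0'(t)+1\ge t^2/2-C$ and $tW_0'(t)\ge t^2/2-C$. The contribution of $U$ is at least $-C(1+|x|/R)|x|$, and $p/d\to1$. ∎

Thus $u\in\mathcal U_d(\ell,a,L_0)$ for all $\ell\ge0$ and $a\le1/4$.

When $q(x)\in\mathcal T_{2w}$, we have $u=U_1(q)+p\log\rho$. On functions of $q$, the Laplacian is $\Delta_q+(p/\rho)\partial_\rho$. Therefore, using (5) for the second identity,
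$$\mathcal L=\Delta_q-\nabla U_1\cdot\nabla_q,\qquad \mathcal L[\zeta(s)]=J^{-2}(\zeta''-V'\zeta'). \tag{7}$$

### A.3. The target measure

**Lemma 6.** *The measure $\pi\propto e^{-u}$ has the following properties.*

1. $\pi(\Omega^c)\le e^{-cd^{1/4}}$.
2. $c\le\pi(\cos(s/S)\mathbf 1_\Omega)\le1-c$.
3. $\pi(\mathcal L[\zeta(s)]\mathbf 1_\Omega)=0$ *for every smooth $2\pi S$-periodic $\zeta$.*
4. $\pi$ *satisfies* $\mathrm{LSI}(C_*S^2)$ *for an absolute constant $C_*$.*

*Proof.* Set
$$H(t,q)=\frac{|(\varrho(\rho),y)-\gamma(t)|^2}{2R}+A(\rho)+W(y),\qquad\rho>0.$$
Draw $(t,q)$ with density proportional to $e^{-H}$. Let $z=\rho\vartheta$, with $\vartheta$ independent and uniform on $\mathbb S^p$. By Lemma 5, the law of $x=(z,y)$ has density within constant factors of that of $\pi$. It suffices to prove (1) and (4) for this law. Write $\mathbb E_t$ for conditional expectation given $t$.

*Part 1.* On $|q-\gamma(t)|<w$, the function $e^{-H}$ is an unnormalized Gaussian density with covariance $RI$. On all of $\{\rho\ge R\}$ it is bounded by that Gaussian. The region $\{\rho<R\}$ has relative mass $O(Re^{-2R})$. Since $w^2/R=d^{1/4}\gg k$, the conditional probability of $|q-\gamma(t)|\ge w$ is at most $e^{-cd^{1/4}}$. This proves (1). It also shows that the density of $t$ is within constant factors of the uniform density.

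*Parts 2 and 3.* Under $\pi$, the density of $(s,\nu)$ on $\Omega$ is proportional to $e^{\cos(s/S)}e^{-|\nu|^2/(2R)}J^2$. Since $J=1+o(1)$, this gives (2). Part (3) follows from (7) and the divergence theorem, because $\nabla s$ is tangent to $\partial\mathcal T_w$.

*Part 4.* We have
$$\nabla_q^2H\succeq R^{-1}I,\qquad|\nabla_q\partial_tH|\le C/R.$$
For the first bound in the region $\rho<R$, note that $A''=p/\rho^2$ dominates the $O(1/R)$ terms coming from $\varrho$. Hence the law of $q$ given $t$ satisfies $\mathrm{LSI}(R)$.

Condition on $\vartheta$, and use the Poincaré constant $1/p$ of $\mathbb S^p$ and Cauchy–Schwarz. This gives
$$\mathrm{Var}_t(f)\le\big(R+\mathbb E_t\rho^2/p\big)\mathbb E_t|\nabla f|^2\le CR\,\mathbb E_t|\nabla f|^2.$$

The potential of $x$ given $t$ satisfies (B2) and (B3) with absolute constants, as in Lemma 5. For any law $\mu$ with Fisher information $I$ relative to this conditional law, integration by parts gives
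$$\tfrac14\mu(|x|^2)\le Cd+\sqrt{I\,\mu(|x|^2)}.$$
Thus $W_2^2\le C(d+I)$, and HWI gives $\mathrm{KL}\le C(d+I)$. By (F2), the law of $x$ given $t$ satisfies $\mathrm{LSI}(Cd^{3/2})$.

Finally, let $\phi(t)=\mathbb E_tf^2$ and $g(q)=\mathbb E[f^2\mid q]$. Then $\phi'=-\mathrm{Cov}_t(g,\partial_tH)$. Tilting the conditional law of $q$ by $g/\phi$ produces Fisher information at most $4\mathbb E_t|\nabla f|^2/\phi$. Since $\partial_tH$ is $C/R$-Lipschitz, (F1) gives
$$|\phi'|\le\phi\cdot\frac CR\cdot R\sqrt{\mathbb E_t|\nabla f|^2/\phi}.$$
Hence $|(\sqrt\phi)'|^2\le C\,\mathbb E_t|\nabla f|^2$. The law of $t$ satisfies $\mathrm{LSI}(CS^2)$, so
$$\mathrm{Ent}(f^2)=\mathbb E\,\mathrm{Ent}_t(f^2)+\mathrm{Ent}(\phi)\le C(d^{3/2}+S^2)\,\mathbb E|\nabla f|^2.$$
Since $S\ge d$, this proves (4). ∎

## Appendix B. Local error tools

Here $u$ is the potential (6), and $\mathcal L_\lambda=\Delta-h_\lambda\cdot\nabla$. All estimates hold conditionally on the sequence $(\tau_n)$, uniformly in its values.

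We have $\|\nabla^j\omega\|\le C(1+|x|)^{-j}$ for $j=1,2$ and $\lambda\le1$. So $h_\lambda$ has uniformly bounded first and second derivatives, and $|h_\lambda(x)|\le C(1+|x|)$.

### B.1. One-step expansion

**Lemma 7.** *Let $\lambda\le1$, and let $Z$ be the increment of (2) from $x$. If $\|\nabla^j\phi\|\le MR^{1-j}$ for $1\le j\le4$, then*
$$|\mathbb E\phi(x+Z)-\phi(x)-\lambda\mathcal L_\lambda\phi(x)|\le CM\lambda R\min\{\lambda R,\sqrt\lambda\}\,(1+|x|/R)^4.$$

*Proof.* Write $Z=\sqrt2B_\lambda-\lambda h_\lambda(x)-\lambda\Xi$, where $\Xi=h_\lambda(\widehat X^\tau)-h_\lambda(x)$. With $R_x=R+|x|$, the derivative bounds on $h_\lambda$ give
$$\|\Xi\|_{L^4}\le C\sqrt\lambda R_x,\qquad|\mathbb E\Xi|\le C\lambda R_x^2,\qquad\|Z-\sqrt2B_\lambda\|_{L^4}\le C\lambda R_x.$$
Expand $\phi$ to third order, with a fourth-order remainder. The first-order term differs from $-\lambda h_\lambda\cdot\nabla\phi$ by at most $M\lambda|\mathbb E\Xi|$. Odd moments of $B_\lambda$ vanish. Therefore, after subtracting $\lambda\Delta\phi$, the term of order $j\in\{2,3,4\}$ is at most $CMR^{1-j}\lambda^2R_x^j$. ∎

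For the rest of this appendix, assume $\lambda\le c_0d^{-\ell-2}$, where $c_0\le1$ is a small constant. Put
$$F=\lambda d^{\ell+3/2},\qquad\eta=c_0+d^{-1/8}.$$
Then $FR\le c_0$. The constants in Lemmas 8 and 9 do not depend on $c_0$. Call a quantity *negligible* if it is $O(K_d^Ce^{-cd^{1/4}})$. For large $d$, such a quantity is smaller than every fixed negative power of $K_d$.

Let $\bar X_n$ be the chain obtained from (2) by projecting each increment onto the unit ball. For $x\in\Omega$, the increment $Z$ is a $C\sqrt\lambda$-Lipschitz function of a standard Gaussian vector, and $\mathbb E|Z|\le C\sqrt{\lambda d}=o(1)$. By (F3), the projection changes $Z$ with probability at most $e^{-c/\lambda}$. It changes the moments used in Lemma 7 by $O(e^{-c/\lambda})$.

Consequently, if $\bar X_n=x\in\Omega$ and the bounds on $\phi$ hold just on the unit ball around $x$, then
$$\phi(\bar X_{n+1})-\phi(x)=\lambda\mathcal L_\lambda\phi(x)+O(M\lambda^2d)+\xi_{n+1}. \tag{8}$$
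Here $\xi_{n+1}$ is conditionally centered. By (F3), its conditional moment generating function is at most $\exp(C\lambda t^2\mathrm{Lip}(\phi)^2)$, with the Lipschitz constant taken on that ball.

### B.2. Confinement

**Lemma 8.** *Outside an event of negligible probability, $\widehat X_n=\bar X_n\in\Omega$ for all $n\le2K_d^3$, and the diffusion started at $x_0$ stays in $\Omega$ until time $K_d$.*

*Proof.* Let $G=|\nu|^2$. On $\Omega$ we have $|h-h_\lambda|\le CF$. By (4) and (7), both $\mathcal LG$ and $\mathcal L_\lambda G$ are at most $Ck-2G/R$.

Apply (8) with $M=CR$ and $\mathrm{Lip}(G)\le4w$. When $w^2/4\le G<w^2$, the mean increment of $G$ is at most $-\lambda w^2/(4R)$. For $\alpha=c/R$ with $c$ small, $e^{\alpha G}$ therefore does not increase in conditional mean in this region. From $G<w^2/4$, the next value of $G$ is at most $w^2/2$.

Stopping at the exit from $\Omega$, we bound the probability of exit within $n$ steps by
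$$e^{-\alpha w^2}\big(1+ne^{\alpha w^2/2}\big)\le(n+1)e^{-cd^{1/4}}.$$
The probability that an increment is changed before this exit is at most $ne^{-c/\lambda}$.

For the diffusion, $\mathcal Le^{\alpha G}=\alpha e^{\alpha G}(\mathcal LG+4\alpha G)\le e^{\alpha w^2/2}$ on $\Omega$. Itô's formula gives the same bound, with time in place of $n$. ∎

### B.3. The persistent force

Call $\zeta$ *slow* if it is smooth and $2\pi S$-periodic, with $|\zeta^{(j)}|\le CS^{1-j}$ for $0\le j\le5$. We identify functions of $s$ with the corresponding functions of $x$.

**Lemma 9.** *There is a number $\bar f\in[cF,CF]$ with the following property. For each slow $\zeta$ there is a function $\Psi=\zeta+O(Fd)$ of $s$ such that, when $\bar X_n\in\Omega$,*
$$\Psi(\bar X_{n+1})-\Psi(\bar X_n)=\lambda(\mathcal L\zeta+\bar f\zeta')(\bar X_n)+O(\eta\lambda F)+\xi_{n+1}. \tag{9}$$
*The variable $\xi_{n+1}$ is conditionally centered, with conditional moment generating function at most $e^{C\lambda t^2}$.*

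*Proof.* On functions of $q$ in the tube,
$$\mathcal L_\lambda-\mathcal L=\omega\Big(\frac p\rho\,\partial_\rho+(\nabla U_1-aq)\cdot\nabla_q\Big).$$
There $\omega=\frac\lambda2|q|^{2\ell+2}(1+O(1/d))$ and $|\nabla U_1|\le C$. Replacing $q$ by $\gamma(s)$ and using (4) gives
$$(\mathcal L_\lambda-\mathcal L)s=f(s)+O(Fw/R),\qquad f=\frac\lambda2|\gamma|^{2\ell+2}\big(p(\log\gamma_\rho)'-a\,\gamma\cdot\gamma'\big).$$

Along the curve, $|\gamma|^2=\rho^2+y_1^2+R^2$. So $f$ has period $2\pi R_1$, and $|f^{(j)}|\le C_jFR^{-j}$. The term containing $a$ is the derivative of a function with this period, and its mean is zero.

During one period, $(\rho,y_1)$ travels counterclockwise around the disc $\mathcal D$ of radius $R$ centered at $(4R,-2R)$. Green's theorem gives
$$\int_0^{2\pi R_1}f\,ds=\lambda p(\ell+1)\iint_{\mathcal D}\frac{-y_1}{\rho}\,(\rho^2+y_1^2+R^2)^\ell\,d\rho\,dy_1\asymp\lambda R^{2\ell+4}.$$
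The mean $\bar f$ of $f$ is therefore comparable to $\lambda R^{2\ell+3}=F$.

Let $\chi$ be the mean-zero $2\pi R_1$-periodic solution of $\chi''=\bar f-f$. Then $|\chi^{(j)}|\le C_jFR^{2-j}$. Put $\Psi=\zeta+\zeta'\chi$. We have
$$\Psi'=\zeta'+O(FR),\qquad\Psi''=\zeta''+\zeta'(\bar f-f)+O(FR/S).$$
Using (7), $|V'|\le1/S$ and $J=1+O(w/R)$, we obtain
$$\mathcal L_\lambda\Psi=\mathcal L\zeta+\bar f\zeta'+O\big(F(w/R+R/S+FR)\big).$$
The last term is $O(\eta F)$. By (4) and $FR\le1$, formula (8) applies to $\Psi$ with $M=C$. Its remainder is $O(\lambda^2d)=O(\lambda Fd^{-1/2})$, which proves (9). ∎

Extend the functions in (9) by zero outside $\Omega$. Summing up to the exit time and using Lemma 8 gives, for $0\le i\le j\le2K_d^3$,
$$\mu_j(\Psi)-\mu_i(\Psi)=\lambda\sum_{n=i}^{j-1}\mu_n(\mathcal L\zeta+\bar f\zeta')+O\big(\eta F\lambda(j-i)\big)+\text{negligible}. \tag{10}$$
Below, $c_0$ is chosen small and then $d$ large, so that $\eta$ is sufficiently small.

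## Appendix C. Detailed proofs of the main results

### C.1. Proof of Theorem 1

Take $m=\lfloor2d^{1/5}\rfloor$, so that $S\ge RK_d$. Note that $N\le K_d^2$. Choose a slow $\zeta$ with
$$\zeta(s)=\int_0^se^{V(t)}dt\qquad\text{for }|s|\le2S.$$
On this interval, $\zeta'\in[e^{-1},e]$, and $\mathcal L\zeta=0$ by (7).

Stop $\bar X$ when it leaves $\Omega\cap\{|s|\le S\}$. The martingale part of (9) is sub-Gaussian with variance proxy $CT$. The accumulated drift and the correction $\Psi-\zeta$ are $O(FT)=o(S)$. Exit through $|s|=S$ thus has probability at most $2e^{-cS^2/T}$, which is negligible. For the stopped diffusion, $\zeta$ is a martingale with quadratic variation at most $CT$, and the same bound applies.

Put $g=\zeta\mathbf 1_\Omega$, so that $|g|\le CS$. Since $T\ge d^2$, the correction $O(Fd)$ is $o(FT)$. Lemmas 8 and 9 show that, outside an event of negligible probability,
$$g(\widehat X_N)=M+\mathcal A,\qquad cFT\le\mathcal A\le CFT,\qquad g(X_T)=M'.$$
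Here $M$ and $M'$ are centered and sub-Gaussian with variance proxy $CT$.

Write $\mu'=\delta_{x_0}P_T$. Since $FT\ge K_d^{-1}$, negligible terms can be absorbed, and
$$\mu_N(g)-\mu'(g)\ge cFT,\qquad\mu_N(g^2)+\mu'(g^2)\le C(T+F^2T^2).$$
Cauchy–Schwarz gives
$$|\mu_N(g)-\mu'(g)|^2\le2\big(\mu_N(g^2)+\mu'(g^2)\big)\int\big(\sqrt{d\mu_N}-\sqrt{d\mu'}\big)^2.$$
The last integral is at most $\mathrm{KL}(\mu_N\|\mu')$. This proves the KL bound.

For total variation, truncate $g$ at $\pm b$, where $b=C(FT+\sqrt{T\log(1/\lambda)})$. For $C$ large, each mean changes by at most $\lambda^2\sqrt T$ plus a negligible term, which is $o(FT)$. Hence $\mathrm{TV}(\mu_N,\mu')\ge cFT/b$. ∎

### C.2. Proof of Theorem 3

Choose the largest $m$ with $4^{m+1}C_*d\le\kappa$. It is admissible for large $d$. Then $S^2\asymp\kappa$, and $\pi$ satisfies $\mathrm{LSI}(\kappa)$ by Lemma 6. Let $(\lambda,N)$ be $\varepsilon$-accurate.

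**Step 1: excluding large steps in case (b).** Accuracy at times $N$ and $N+1$ implies $\mathrm{TV}(\pi\widehat P,\pi)\le2\varepsilon$.

Let $\phi(x)=R\phi_0(|z|/R)$, where $\phi_0$ is smooth and nondecreasing, $\phi_0'$ is supported in $[2,6]$, and $\phi_0'=1$ on $[5/2,11/2]$. Put $\bar\omega=\min\{1,\lambda d^{\ell+1}\}$. On the support of $\nabla\phi$ we have $\omega\ge c\bar\omega$. Since $a\le1/100$, we also have there
$$(h-ax)\cdot\nabla|z|=p/\rho-a\rho+O(1)\ge cR.$$
Using $\pi(\mathcal L\phi)=0$, Lemma 6(1) and Lemma 7, we get
$$C\varepsilon R\ge\pi(\widehat P\phi-\phi)\ge\lambda R\big(c\bar\omega-C\min\{\lambda R,\sqrt\lambda\}\big)\ge c'\lambda R\bar\omega,$$
provided $\lambda$ is below a small constant and $d$ is large. If $\lambda>c_0d^{-\ell-2}$, this forces $\varepsilon\ge cc_0^2d^{-\ell-3}$, contradicting (b). So in both cases $\lambda\le c_0d^{-\ell-2}$.

**Step 2: a lower bound on the running time.** Assume for now that $N\le K_d^3$. Apply (10) on $[0,N]$ with $\zeta=S\cos(s/S)$. We have $\Psi(x_0)=S+O(R)$. Accuracy and Lemma 6(2) give $\mu_N(\Psi)\le(1-c)S$. Since $|\mathcal L\zeta|\le C/S$,
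$$S\le CT(S^{-1}+F). \tag{11}$$

**Step 3: an upper bound on the force.** Apply (10) on $[N,2N]$ with $\zeta=S\sin(s/S)$. Its left side is at most $C\varepsilon S$. By accuracy and Lemma 6(2)–(3), each summand satisfies
$$\mu_n(\mathcal L\zeta+\bar f\zeta')\ge cF-C\varepsilon(S^{-1}+F).$$
The term $O(\eta FT)$ can be absorbed, and the negligible term is at most $\varepsilon S$. Thus
$$cFT\le C\varepsilon S+C\varepsilon T(S^{-1}+F). \tag{12}$$
By (11), this gives $F\le C\varepsilon(S^{-1}+F)$, and hence $F\le C\varepsilon/S$. This is the claimed bound on $\lambda$. Substituting it into (11) gives $T\ge cS^2$. Therefore
$$N=\frac{Td^{\ell+3/2}}F\ge\frac{cS^3d^{\ell+3/2}}\varepsilon.$$

**Step 4: the case $N>K_d^3$.** The bound on $N$ is now automatic, so only the bound on $\lambda$ remains.

Let $\pi'$ be $\pi$ conditioned on $q\in\mathcal T_{w/2}$. The proof of Lemma 6(1) shows that $\mathrm{TV}(\pi',\pi)$ is negligible. The proof of Lemma 8 applies to all starting points in this smaller tube, so (10) also holds for the chain started from $\pi'$.

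Comparing that chain with $\mu_{N+n}$ gives $\mathrm{TV}(\pi'\widehat P^n,\pi)\le3\varepsilon$ for $0\le n\le N$. Hence (12) holds with $T$ replaced by $T'=\lambda\lfloor K_d^3\rfloor$. If $T'\ge S^2$, it yields $F\le C\varepsilon/S$. Otherwise $\lambda\le C\kappa K_d^{-3}$, which also implies the claimed bound, because $\kappa,\varepsilon^{-1}\le K_d$. ∎

### C.3. Proof of Theorem 2

From now on $u$ is a general member of $\mathcal U_d(\ell,a,L)$, normalized by $u(0)=0$. The notation of Appendices A and B is no longer in force.

**Lemma 10.** *Assume (B2), (B3) and $|x_0|\le L\sqrt d$. Then $f_t=d(\delta_{x_0}P_t)/d\pi$ satisfies $\pi(f_t^2)\le e^{Cd}$ for $t\ge1$.*

*Proof.* Integration by parts and (B3) give $\pi(|x|^2)\le Cd$. So a centered ball $\mathcal B$ of radius $C\sqrt d$ has mass at least $1/2$, and $\pi=\pi P_1\ge\frac12\pi(\cdot\mid\mathcal B)P_1$. Convexity of $v\mapsto1/v$ and (F4) give the claim at $t=1$. It persists because $P_t$ is a symmetric contraction of $L^2(\pi)$. ∎

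Let $r=C_1\sqrt D$, with $C_1$ large, and let $\mathcal B_r$ be the centered ball of radius $r$. We prove that the error is at most $C\delta$, where
$$\delta=\lambda\big(r^{2\ell+3}\sqrt T+r^{3\ell+8}\big).$$
We may assume that $\delta$ is below a small constant.

**Step 1: localization.** Let $\Phi$ be smooth and convex, zero on $[0,1]$, with $\Phi''=1$ on $[3/2,\infty)$. With the cutoff $\theta$ of Appendix A, set
$$u^\flat=\theta(|x|/r)u+Mr^{\ell+2}\Phi(|x|/r),\qquad\omega^\flat=\theta(|x|/r)\omega,$$
$$E=\omega^\flat(\nabla u^\flat-ax),\qquad b=\nabla u^\flat-E.$$
On $\mathcal B_r$ we have $u^\flat=u$ and $b=h_\lambda$.

For a large constant $M$, the potential $u^\flat$ satisfies (B2) and (B3). Indeed, the added term is convex and radially nondecreasing. Outside $\mathcal B_{2r}$, its Hessian and radial derivative dominate those of the cutoff term.

Put $\Lambda=r^\ell$. Since $\|\nabla^j\omega^\flat\|\le C\lambda r^{2\ell+2-j}$ for $j\le2$,
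$$\|E\|_{C^2}\le C\lambda r^{3\ell+3}\le1,\qquad\|\nabla b\|+\|\nabla^2b\|\le C\Lambda. \tag{13}$$
Thus $b$ has one-sided Lipschitz constant $L+1$, and
$$\langle b(x),x\rangle\ge a|x|^2/2-Cd,\qquad|b(x)|\le C\Lambda(1+|x|).$$
Also, $\lambda\Lambda^2$ is small.

Let $X'$ be one step of (2) from $x$, with $b$ in place of $h_\lambda$. The midpoint correction has $L^2$ norm at most $C\Lambda\lambda^{3/2}(|x|+\sqrt d)$. Expanding the square therefore gives, for each value of $\tau$,
$$\mathbb E|X'|^2\le(1-a\lambda/2)|x|^2+C\lambda d.$$
For $\mathcal V(x)=\sqrt{D(d+|x|^2)}$, Jensen's inequality and (F3) yield
$$\mathbb Ee^{\mathcal V(X')}\le\exp\big((1-a\lambda/4)\mathcal V(x)+C\lambda D\big).$$
By Jensen's inequality again, $\mathbb Ee^{\mathcal V}\le e^{CD}$ at every step, with $C$ independent of $C_1$. In particular, the iterates have $L^4$ norm at most $Cr$.

For $C_1$ large, a union bound and the Gaussian tail bound keep the first $N$ iterates and their midpoints in $\mathcal B_r$ with probability at least $1-\lambda$. The Langevin generator of $u^\flat$ satisfies $\mathcal Le^{\mathcal V}\le e^{CD}$, so Itô's formula gives the same conclusion for that diffusion up to time $T$.

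At a cost of $2\lambda$ in total variation, we may thus replace $u,\omega,h_\lambda$ by $u^\flat,\omega^\flat,b$. We do so and drop the superscripts. Let $Q_t$ be the semigroup of $dY=-b(Y)dt+\sqrt2\,dB$.

**Step 2: discretization error.** Put $r_x=r+|x|$. For $t\le\lambda$, both $Y_t^x-x$ and the midpoint displacement have $L^2$ norm at most $C\sqrt\lambda r_x$. Their means have norm at most $C\lambda\Lambda r_x$. Under synchronous coupling, (13) and Taylor's formula give
$$\|X'-Y_\lambda^x\|_{L^2}\le C\Lambda\lambda^{3/2}r_x,\qquad|\mathbb E(X'-Y_\lambda^x)|\le C\lambda^2(\Lambda^2r_x+\Lambda r_x^2).$$
Pathwise,
$$|Y_\lambda^x-Y_\lambda^y|\le e^{(L+1)\lambda}|x-y|,\qquad|Y_\lambda^x-Y_\lambda^y-(x-y)|\le C\lambda\Lambda|x-y|.$$
Expanding the square and applying Young's inequality, with $K=2L+3$, we get
$$\mathbb E|X'-Y_\lambda^y|^2\le e^{K\lambda}|x-y|^2+C\lambda^3\Lambda^4r_x^4. \tag{14}$$

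Set $\eta_n=\max\{K\lambda,(N-n)^{-1}\}$ for $n<N$, and $Y_0'=x_0$. Obtain $Y'_{n+1}$ by running the diffusion $Y$ for one step from $(1-\eta_n)Y_n'+\eta_n\widehat X_n$, using the Brownian motion of the scheme. Since $\eta_{N-1}=1$, the law of $Y_N'$ is $\mu_{N-1}Q_\lambda$.

Let $e_n=\mathbb E|\widehat X_n-Y_n'|^2$ and $\alpha=C\lambda^3r^{4\ell+4}$. By (14),
$$e_0=0,\qquad e_{n+1}\le(1-\eta_n)e_n+\alpha.$$
Hence $e_n\le\alpha/(K\lambda)$ for all $n$. On the final stretch, where $\eta_n=(N-n)^{-1}$, we also have $\eta_{n+1}e_{n+1}\le\eta_ne_n+\alpha\eta_{n+1}$. So $\eta_ne_n\le C\alpha\log(1/\lambda)$ there. By (F4) and (F6),
$$\mathrm{KL}(\mu_{N-1}Q_\lambda\|\delta_{x_0}Q_T)\le\frac C\lambda\sum_{n<N}\eta_n^2e_n\le C\lambda^2r^{4\ell+4}\big(T+\log^2(1/\lambda)\big). \tag{15}$$

For the last step, compare both kernels with $\mathcal N(x-\lambda b(x),2\lambda I)$. Girsanov's theorem bounds the KL divergence of $\delta_xQ_\lambda$ from this Gaussian by $C\lambda^2\Lambda^2r_x^2$.

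For the scheme, condition on $\tau$ and the bridge $B_{\tau\lambda}-\tau B_\lambda$. Then
$$X'=x-\lambda b(x)+\sqrt{2\lambda}\,(\xi+\Gamma(\xi)),$$
where $\xi$ is standard Gaussian and $\|\nabla\Gamma\|\le C\lambda\Lambda\le1/2$. A change of variables and Gaussian integration by parts show that the conditional KL divergence equals
$$\mathbb E\big[\tfrac12|\Gamma|^2+\operatorname{tr}\nabla\Gamma-\log\det(I+\nabla\Gamma)\big].$$
The last two terms together are at most $Cd\|\nabla\Gamma\|^2$. After averaging, the divergence is therefore at most $C\lambda^2\Lambda^2r_x^2$. Pinsker's inequality and (15) now give
$$\mathrm{TV}(\mu_N,\delta_{x_0}Q_T)\le C\lambda r^{2\ell+2}(\sqrt T+r^2)\le C\delta. \tag{16}$$

**Step 3: splitting the taming error.** For $t\le2$, Girsanov's theorem and (13) give
$$\mathrm{TV}(\delta_{x_0}Q_t,\delta_{x_0}P_t)\le C\lambda r^{3\ell+3}. \tag{17}$$
We may therefore assume $T>2$. Write $\sigma_t=\delta_{x_0}P_t=f_t\pi$ and
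$$E=\nabla\psi+v,\qquad\psi=\omega u,\qquad v=-u\nabla\omega-a\omega x.$$
Then
$$\|e^\psi-1\|_\infty\le C\lambda r^{3\ell+4},\qquad|v|\le C\lambda r^{2\ell+1}(|u|+r^2)\mathbf 1_{\mathcal B_{3r}}. \tag{18}$$

By (B2), we have $u\ge-Cr^2$ on $\mathcal B_{3r}$, and $u(x/2)\le u(x)/2+L|x|^2/8$. The second inequality gives
$$\int_{\mathcal B_{3r}}e^{-u/2}\,dx\le2^de^{Cr^2}\int e^{-u}\,dx.$$
By Cauchy–Schwarz and Lemma 10, $\sigma_t(e^{u/4}\mathbf 1_{\mathcal B_{3r}})\le e^{Cr^2}$ for $t\ge1$. Integrating the resulting tail bound gives $\sigma_t(u^2\mathbf 1_{\mathcal B_{3r}})\le Cr^4$. Hence
$$\int_2^T\sigma_t(|v|^2)\,dt\le C\lambda^2r^{4\ell+6}T. \tag{19}$$

Entropy dissipation and Lemma 10 give
$$\int_2^TI(\sigma_t\|\pi)\,dt\le\mathrm{KL}(\sigma_2\|\pi)\le Cr^2. \tag{20}$$
For $p=1+r^{-2}$, Jensen's inequality under $\sigma_1$ gives $\pi(f_1^p)\le\pi(f_1^2)^{p-1}\le C$. By (F5),
$$\int_2^T\|\partial_tf_t\|_{L^1(\pi)}\,dt\le Cr^2\log T\le Cr^4. \tag{21}$$

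**Step 4: comparing the two diffusions.** Fix $g\in C_c^\infty$ with $|g|\le1$, and put $g_t=Q_{T-t}g$. The equation
$$(\partial_t+\mathcal L+E\cdot\nabla)\phi_t=k_t$$
holds for $(\phi_t,k_t)=(g_t,0)$ and for $(\phi_t,k_t)=(g_t^2,2|\nabla g_t|^2)$. By (13), both choices of $\phi_t$ have bounded spatial derivatives up to order two. Also, $f_t$ lies in the $L^2(\pi)$ domain of $\mathcal L$ for $t>1$. This justifies the integrations by parts that follow.

The operator $\mathcal L+\nabla\psi\cdot\nabla$ is symmetric for $e^\psi\pi$, and $\pi(\phi_t\partial_tf_t+\nabla f_t\cdot\nabla\phi_t)=0$. Therefore
$$\frac d{dt}\sigma_t(e^\psi\phi_t)=\sigma_t(e^\psi k_t)+\pi\big((e^\psi-1)(\phi_t\partial_tf_t+\nabla f_t\cdot\nabla\phi_t)\big)-\sigma_t(e^\psi v\cdot\nabla\phi_t). \tag{22}$$

Let $\mathcal E=\int_2^T\sigma_t(|\nabla g_t|^2)\,dt$. In both cases $|\phi_t|\le1$ and $|\nabla\phi_t|\le2|\nabla g_t|$. By (18)–(21) and Cauchy–Schwarz, the time integral of the last two terms in (22) is at most $C\delta(1+\sqrt{\mathcal E})$ in absolute value.

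The choice $\phi_t=g_t^2$ gives $\mathcal E\le C+C\delta(1+\sqrt{\mathcal E})$, so $\mathcal E\le C$. The choice $\phi_t=g_t$, with (18) at the endpoints, then gives
$$|\sigma_T(g)-\sigma_2(Q_{T-2}g)|\le C\delta.$$
Taking the supremum over $g$ and using (17), we obtain $\mathrm{TV}(\delta_{x_0}P_T,\delta_{x_0}Q_T)\le C\delta$. Together with (16) and Step 1, this proves the theorem. ∎

### C.4. Proof of Corollary 4

By Lemma 10 and (F1), $\mathrm{KL}(\delta_{x_0}P_t\|\pi)\le Cd\,e^{-2(t-1)/\kappa}$ for $t\ge1$. The diffusion is thus within $\varepsilon/2$ of $\pi$ in total variation for all $t\ge T_0=C\kappa\log(2d/\varepsilon)$.

Put $D_0=d+\log(\kappa/\varepsilon)$, and choose
$$\lambda=\frac{c_1\varepsilon}{D_0^{\ell+3/2}\sqrt{T_0}+D_0^{3\ell/2+4}},\qquad N=\lceil T_0/\lambda\rceil.$$
Then $d+\log(2N/\lambda)\le CD_0(1+\log(1/c_1))$. For small $c_1$, Theorem 2 bounds the remaining error by $\varepsilon/2$ at every $n\in[N,2N]$. This gives the stated number of steps. Its first term dominates when $\kappa\ge d^{\ell+5}$, and Theorem 3(b) supplies the matching lower bound. ∎
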